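\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\ans}{\mathsf{answer}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\title{Recurring certainty with faulty players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed strategies for observable $\omega$-regular conditions can be
synthesised in finite games with recurring certainty, where the current state
becomes evident to all players infinitely often. The state becomes evident even
if some players abandon their strategies. We ask whether one can also synthesise
strategies that tolerate such players.

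We settle the question for pure strategies, for every family of sets of players
that may remain honest, and for every observable $\omega$-regular condition.
Whenever tolerant strategies exist, finite-state ones do. Their existence is
decidable if the condition is a safety condition, or if the family splits into
independent parts of three explicit forms, each with at most three sets. In all
other cases the problem is r.e.-complete. In particular, it is undecidable whether
three players, any one of whom may be faulty, can reach a target, even if the
state is announced every second round.
\end{abstract}

\section{Introduction}

A distributed controller should keep working when some of its components fail.
Constructing such controllers automatically is hard, since distributed synthesis
is undecidable even without failures~\cite{PR90}. The classical remedy is to
require that the components be ordered by their information~\cite{FS05,BMB18}.
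Berwanger and Mathew~\cite{BM14} found a different one. In a game with
\emph{recurring certainty}, every play passes infinitely often through a point
where the state can be inferred from the public observations. Synthesis is then
solvable for observable $\omega$-regular conditions. In~\cite{BM17}, they extend
the result to recurring common knowledge of the state and determine its complexity.

Recurring certainty is a property of all plays, whichever strategies produce
them. It therefore continues to hold when players misbehave, and one may hope that
it also makes fault tolerance tractable. However, certainty about the state does
not tell the players whom to trust. If we model faults by letting Nature secretly
choose the honest players, this choice becomes part of the state, and the theorem
of~\cite{BM14} no longer applies.

Unidentified deviators have mostly been studied in connection with equilibria.
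Bouyer~\cite{Bou18} solves the Nash equilibrium problem for publicly visible
$\omega$-regular objectives when all players receive the same signal. She proves
it undecidable for private signals, using games in which the state may stay hidden
forever. The work closest to ours is that of Berwanger and Ramanujam~\cite{BR17}
on games with public states and private signals. They announce that deviator
detection is decidable, on the grounds that a finite amount of initial uncertainty
can only diminish during a play. We return to their statement at the end of the
paper.

Here we fix a family $\calH$ of sets of players, and we call a strategy profile
\emph{resilient} if it wins whenever the members of some set in $\calH$ follow it.
For finite games with recurring certainty, pure strategies, and a fixed observable
$\omega$-regular condition~$W$, we prove the following.
\begin{itemize}
\item If there is a resilient profile, there is a finite-state one.
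\item The existence of a resilient profile is decidable if $W$ is a safety
condition or if $\calH$ is \emph{thin}, a restrictive combinatorial property
defined in Section~\ref{sec:games}.
\item For every other pair $(\calH,W)$ the problem is r.e.-complete, even on
deterministic games where certainty is attained at least every second round.
\end{itemize}

The positive results combine the first-cycle method~\cite{EM79,AR17} with the
comparison of knowledge structures by homomorphisms from~\cite{BKP11}. The negative
result cannot follow the usual pattern in which a safety condition forces the
players to simulate a machine, since safety is decidable here. Instead, we let the
players refine their private knowledge for as long as they wish before taking a
final test. They can pass the test exactly when a given loop in a simplicial
complex is contractible. This source of undecidability is due to Gafni and
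Koutsoupias~\cite{GK99} and to Herlihy and Rajsbaum~\cite{HR97}, who applied it to
asynchronous tasks with three or more processes. Undecidability has recently been
obtained for synchronous Byzantine tasks with five processes as well~\cite{LCL26}.
A task relates outputs to hidden inputs, whereas our games return to a public
state every second round and retain no input. The main work is to show that, for
every family that is not thin, doubt about who is honest is enough to hold the
players to what they have seen.

\section{Coordination games with faulty players}\label{sec:games}

Let $N$ be a finite set of players. Each player $i$ has finite sets $A^i$ of
actions and $B^i$ of observations, and $A=\prod_i A^i$. A \emph{game structure}
$G$ has a finite set $V$ of states, an initial state $v_0$, a move relation
$\Delta\subseteq V\times A\times V$, and observation functions
$\beta^i\colon V\to B^i$. Every state has at least one successor under every
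action profile. If it always has exactly one, $G$ is \emph{deterministic}.
A \emph{play} is an infinite path $v_0\,\mathbf a_0\,v_1\,\mathbf a_1\cdots$ along
$\Delta$, and a \emph{history} is a finite prefix that ends in a state.
A \emph{strategy} for player $i$ is a function $s^i\colon (B^i)^+\to A^i$. A play
or history \emph{follows} $s^i$ if
$\mathbf a_k^i=s^i(\beta^i(v_0)\cdots\beta^i(v_k))$ at all its steps~$k$. As
in~\cite{BM17}, states need not record the players' own actions, which they can
recompute.

A state $v$ has as its \emph{public observation} $\beta^0(v)$ its class under the
least equivalence that relates $v$ and $v'$ whenever $\beta^i(v)=\beta^i(v')$ for
some~$i$. Each player can thus read $\beta^0(v)$ off $\beta^i(v)$.
\emph{Certainty} is attained at a history if all histories with the same sequence
of public observations end in the same state. The structure has \emph{recurring
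certainty} if this happens infinitely often on every play. By
\cite[Theorem~2]{BM14} and its proof, one can then compute a number $t$ such that,
on every play, successive histories with certainty are at most $t$ rounds apart.

A \emph{condition} is an $\omega$-regular set $W\subseteq C^\omega$ over a finite
set of colours. Game structures come with a colouring $\gamma\colon V\to C$, which
we always assume to be \emph{observable}: it is a function of each $\beta^i$, and
hence of $\beta^0$. A play is \emph{winning} if its colour sequence lies in~$W$.
A \emph{safety} condition is one that is topologically closed.

A \emph{trust structure} is a nonempty family $\calH$ of nonempty subsets of $N$,
none of which includes another. Its members are the complements of the maximal sets
of an adversary structure in the sense of~\cite{HM00}. A strategy profile $s$ is
\emph{resilient} if, for every $H\in\calH$, all plays that follow
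$s^H=(s^i)_{i\in H}$ are winning. The players outside $H$ may act arbitrarily.
We write $\Res(\calH,W)$ for the problem of deciding whether a given coloured
structure with recurring certainty admits a resilient profile. The problem solved
in~\cite{BM14} is the case $\calH=\{N\}$.

Join two members of $\calH$ if they intersect. We say that $\calH$ is \emph{thin}
if each connected component of this graph consists of
\begin{itemize}
\item[(T1)] a single set, or
\item[(T2)] two sets with exactly one player in common, or
\item[(T3)] three sets $H',\{a,b\},H''$ with $a\in H'$, $b\in H''$ and
$H'\cap H''=\emptyset$.
\end{itemize}
For instance, $\{12,23,34\}$ is thin, whereas $\{12,23,13\}$, $\{12,23,34,45\}$
and $\{12,234,45\}$ are not.

\begin{theorem}\label{thm:main}
Let $\calH$ be a trust structure and $W$ an $\omega$-regular condition. For game
structures with recurring certainty and an observable colouring, the following hold.
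\begin{enumerate}
\item[(a)] If a resilient profile exists, then a finite-state one exists and can be
found effectively.
\item[(b)] If $\calH$ is thin or $W$ is a safety condition, then $\Res(\calH,W)$ is
decidable, uniformly in $\calH$ and~$W$.
\item[(c)] Otherwise, $\Res(\calH,W)$ is r.e.-complete, even for deterministic
structures in which certainty is attained at least every second round.
\end{enumerate}
\end{theorem}

\section{Synthesising resilient strategies}\label{sec:positive}

Fix a structure $G$ with recurring certainty and a deterministic parity automaton
$\calA$ for $W$. The automaton accepts if the least priority seen infinitely often
is even.

\subsection{Stages and finite memory}

The histories with certainty, among them the initial one, cut each play into
\emph{stages} of at most $t$ rounds. Suppose that certainty is attained at state
$v$ after the public observations $h$. Then the histories with public observations
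$hh'$ are the histories with observations $h$, followed by the paths from $v$ with
observations $h'$. Hence the point at which the next stage ends, its last state and
its colours depend only on $v$ and on the public observations made during the stage.

We summarise a stage by the triple $q$ consisting of its last state, the state
reached by $\calA$, and the least priority that $\calA$ met during the stage. The
last entry is the \emph{priority} of $q$. Let $q_0$ be the triple for the initial
history, with priority~$0$, and let $Q$ be the set of reachable triples. A play is
winning if and only if its sequence $q_0q_1\cdots$ satisfies the parity condition.

A \emph{stage action} of player $i$ maps observation sequences of length less than
$t$ to~$A^i$. His \emph{signal} is the sequence of observations he receives during
the stage. For $H\in\calH$ and a tuple $\sigma$ of stage actions for $H$, let
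$D_H(q,\sigma)$ be the set of pairs $(q',b)$ such that some stage from $q$ follows
$\sigma$, has summary $q'$, and yields the signals $b=(b^i)_{i\in H}$. These finite
sets are computable.

Each player can cut his observations into stages and compute their summaries. We
may therefore view a strategy as a function from sequences
$q_1b^i_1\cdots q_kb^i_k$ to stage actions. If this function is finite-state, so is
the strategy. An \emph{$H$-run} of a profile $s$ is a sequence
$q_0(q_1,b_1)(q_2,b_2)\cdots$ with $(q_{k+1},b_{k+1})\in D_H(q_k,\sigma_k)$, where
$\sigma_k$ is the tuple that $s^H$ prescribes after $k$ stages. Thus $s$ is
resilient if and only if, for all $H\in\calH$, its infinite $H$-runs satisfy the
parity condition.

An \emph{even cycle} is a factor $q_j\cdots q_k$ with $j<k$ and $q_j=q_k$ such that
the least priority among $q_{j+1},\dots,q_k$ is even. A profile \emph{cycles within
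$m$ stages} if, for all $H\in\calH$, each of its $H$-runs with $m$ stages contains
an even cycle.

\begin{lemma}\label{lem:cycle}
Every resilient profile cycles within $m$ stages, for some $m$. Conversely, from a
profile that cycles within $m$ stages one can construct a finite-state resilient
profile.
\end{lemma}

\begin{proof}
Every sequence that satisfies the parity condition contains an even cycle: take
two sufficiently late occurrences of a triple whose priority is the least recurring
one. The $H$-runs of a profile form a finitely branching tree, and $\calH$ is
finite. So the first claim follows from K\"onig's lemma.

Now let $s$ cycle within $m$ stages. In the new profile, player $i$ stores a
sequence $q_1b^i_1\cdots q_kb^i_k$, initially empty, and plays the stage action that
$s^i$ assigns to it. After the stage, he appends the new entry $q_{k+1}b^i_{k+1}$.
If this creates an even cycle $q_j\cdots q_{k+1}$, he takes the least such $j$ and
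deletes the entries $j+1,\dots,k+1$. Deletions depend only on the summaries, so all
players who follow the new profile perform the same ones.

Suppose that the members of $H$ follow the new profile. By induction, their stored
sequences are the components of a single $H$-run of $s$ that ends in the current
triple and contains no even cycle. They thus have fewer than $m$ entries, which
bounds the memory needed. It also follows that all but finitely many entries are
eventually deleted. Let $c$ be the least priority that occurs infinitely often in
the play. Infinitely many deleted segments contain priority $c$, and only finitely
many contain a smaller one. So $c$ is the least priority of some deleted segment,
and is therefore even.
\end{proof}

For each $m$, exhaustive search decides whether some profile cycles within $m$
stages. This proves Theorem~\ref{thm:main}(a) and shows that $\Res(\calH,W)$ is
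recursively enumerable.

If $W$ is a safety condition, we can give priority $1$ to the states of $\calA$ from
which nothing is accepted, and priority $0$ to the others. The runs of a resilient
profile then see only priority $0$, so the profile cycles within $|Q|$ stages. This
proves Theorem~\ref{thm:main}(b) for safety conditions.

\subsection{Thin trust structures}

To recognise when the search may stop, we keep track of which private views can
occur together. A \emph{model} $K$ consists of pairwise disjoint finite sets $K^i$
of \emph{views}, one for each player, and a relation
$K_H\subseteq\prod_{i\in H}K^i$ for each $H\in\calH$. The elements of $K_H$ are
called \emph{$H$-cells}. Views that lie in no cell are always discarded.
A \emph{homomorphism} maps the views of each player to views of the same player,
and $H$-cells to $H$-cells. We write $K\to K'$ if one exists. The model with one
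view per player and one $H$-cell for each $H$ is denoted by $\mathbf 1$. Every
model maps to~$\mathbf 1$.

\begin{lemma}\label{lem:chain}
Let $\calH$ be thin. In every chain $K_0\to K_1\to\cdots$ of models, we have
$K_{m+1}\to K_m$ for all sufficiently large~$m$.
\end{lemma}

\begin{proof}
Different components of $\calH$ involve disjoint sets of players, so we can treat
them separately. In case (T1), any two nonempty models map to each other. In case
(T2), a model in which some view lies in cells of both kinds receives a homomorphism
from $\mathbf 1$. Any other model is the disjoint union of its two kinds of cells,
and each kind can be collapsed to one cell. In both cases there are finitely many
models up to homomorphic equivalence, and the claim follows.

In case (T3), the $\{a,b\}$-cells of a model form a bipartite graph. Call a vertex
of this graph \emph{left} if it lies in an $H'$-cell, and \emph{right} if it lies in
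an $H''$-cell. Left vertices are views of $a$, and right vertices are views of~$b$.
The \emph{record} of the model states which of its three relations are nonempty,
whether there is a left vertex, whether there is a right vertex, and the least
distance $\delta\in\{1,3,5,\dots,\infty\}$ from a left to a right vertex. Along a
chain, the truth values can only become true and $\delta$ can only decrease. So the
record is eventually constant, and it suffices to show that $K\to K'$ whenever $K$
and $K'$ have the same record.

If $\delta$ is finite, choose in $K'$ a path $z_0,\dots,z_\delta$ from a left to a
right vertex. Map all $H'$-cells of $K$ to one $H'$-cell through $z_0$, and all
$H''$-cells to one $H''$-cell through $z_\delta$. Map a vertex at distance
$e\le\delta$ from the set of left vertices to $z_e$. Map every remaining vertex to
$z_{\delta-1}$ or $z_\delta$, according as it is a view of $a$ or of $b$. This
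preserves edges. It sends left vertices to $z_0$ and right vertices to $z_\delta$,
so the definitions agree.

If $\delta=\infty$, collapse the $H'$-cells of $K$, if any, to one $H'$-cell of
$K'$, chosen through a left vertex if there is one. Treat the $H''$-cells likewise.
No component of the graph of $K$ contains both a left and a right vertex. Collapse
each component to one edge of $K'$, taken through the chosen left or right vertex if
the component contains a vertex of that kind.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) for thin $\calH$]
The words over $Q$ that contain an even cycle form a regular language. Let $\calD$
be a deterministic automaton for it in which accepting states lead only to accepting
states. We consider the states $d$ reached on words that start with $q_0$, and we let
each of them remember the last letter $q(d)$. Let $d_0$ be the state reached
on~$q_0$.

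Define a finite, computable model $T_m(d)$ as follows. The views of player $i$ are
his strategies for $m$ stages. A tuple of such strategies for $H$ is an $H$-cell if
all its $m$-stage runs from $q(d)$ take $\calD$ from $d$ to an accepting state. Then
some profile cycles within $m$ stages if and only if $\mathbf 1\to T_m(d_0)$.
Extending strategies arbitrarily gives $T_m(d)\to T_{m+1}(d)$.

Let $K$ be a model, and let $\alpha$ assign to each view a stage action of its
owner. Write $K[q,\alpha,q']$ for the model whose $H$-cells are the tuples
$((x^i,b^i))_{i\in H}$ with $x\in K_H$ and $(q',b)\in D_H(q,\alpha(x))$. A strategy
for $m+1$ stages consists of a first stage action and, for each pair $(q',b^i)$, a
strategy for $m$ stages. Consequently,
\begin{equation}\label{eq:step}
K\to T_{m+1}(d)\quad\Longleftrightarrow\quad
\exists\alpha\ \forall q'\colon\ K[q(d),\alpha,q']\to T_m(d\cdot q').
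\end{equation}

Compute the models $T_m(d)$ for $m=0,1,\dots$ until $T_{m+1}(d)\to T_m(d)$ holds for
all~$d$. This happens by Lemma~\ref{lem:chain}. For $K=T_{m+2}(d)$,
equivalence~\eqref{eq:step} provides an $\alpha$ such that each $K[q(d),\alpha,q']$
maps to $T_{m+1}(d\cdot q')$, and hence to $T_m(d\cdot q')$. Applying
\eqref{eq:step} again yields $T_{m+2}(d)\to T_{m+1}(d)$. By induction,
$T_{m'}(d)\to T_m(d)$ for all $m'$ and~$d$. By Lemma~\ref{lem:cycle}, a resilient
profile therefore exists if and only if $\mathbf 1\to T_m(d_0)$.
\end{proof}

\section{Undecidability}\label{sec:negative}

We reduce from the following \emph{contractibility problem}. Given a finite
simplicial complex $Y$ and a cycle $Z$ that is an induced subcomplex of $Y$, is $Z$
null-homotopic in~$Y$?

This problem is r.e.-hard. Indeed, the halting problem many-one reduces to the word
problem for finitely presented groups, by the proof of the Novikov--Boone theorem
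\cite[Chapter~12]{Rot95}. Given a presentation and a word, triangulate the mapping
cylinder of the loop that spells the word in the presentation complex. Its free end
$Z$ is null-homotopic exactly when the word is trivial, and one barycentric
subdivision makes $Z$ an induced subcomplex.

\subsection{Boards and their refinements}

A \emph{board} is a finite bipartite graph $X$, whose two kinds of vertices we call
\emph{points} and \emph{blocks}, together with three sets $S_1,S_2,S_3$ of points,
its \emph{sides}. A \emph{morphism} of boards preserves points, blocks, edges and
each side. Let $|X|$ be the simplicial complex whose simplices are the nonempty sets
of points adjacent to a common block. Morphisms induce simplicial maps.

A board is \emph{spanned} if it is connected and there is a continuous map from a
solid triangle to $|X|$ that sends the $j$-th side of the triangle into the
subcomplex induced by $S_j$, for $j=1,2,3$. The images of the corners show that any
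two sides of a spanned board intersect.

We need four kinds of boards.
\begin{itemize}
\item The \emph{grid} $\Gamma_{m,n}$, for $m,n\ge2$, has the points
$\{0,\dots,m\}\times\{0,\dots,n\}$. Its blocks are the unit squares, each adjacent
to its four corners. The side $S_1$ is the left column, $S_2$ is the bottom row, and
$S_3$ is the union of the top row and the right column. Grids are spanned, since
$|\Gamma_{m,n}|$ contains a triangulation of the rectangle.
\item Given $(Y,Z)$, cut $Z$ at three vertices into arcs $Z_1,Z_2,Z_3$. We regard
$Y$ as a board, with its vertices as points, its simplices as blocks, membership as
adjacency, and the vertex sets of the arcs as sides. The associated complex is $Y$
itself, and the $j$-th side induces~$Z_j$.
\item The board $\Lambda$ has points $1,2,3$ and blocks $\{1,2\}$ and $\{2,3\}$.
\item The board $\Lambda'$ has points $1,2^-,2^+,3$ and four blocks: $\{1,2^-\}$,
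$\{2^+,3\}$, and two copies of $\{2^-,2^+\}$.
\end{itemize}
In $\Lambda$ and $\Lambda'$, every point belongs to all three sides. Let
$\rho\colon\Lambda'\to\Lambda$ be the morphism that erases the signs and sends one
copy of $\{2^-,2^+\}$ to each block of $\Lambda$.

The \emph{refinement} $X_\lambda$ of $X$ along a morphism $\lambda\colon X\to\Lambda$
has as vertices the pairs $(x,y)$ of vertices of $X$ and $\Lambda'$ with
$\lambda(x)=\rho(y)$. Two pairs are adjacent if they are adjacent in both
coordinates, and $(x,y)$ lies on the same sides as~$x$. Thus a refinement splits each
point labelled $2$ in two.

\begin{lemma}\label{lem:refine}
If $X$ is spanned, then every refinement $X_\lambda$ has a spanned connected
component.
\end{lemma}

\begin{proof}
For a simplex $\sigma$ of $|X|$, let $C(\sigma)$ be the subcomplex of $|X_\lambda|$
induced by the points $(x,y)$ with $x\in\sigma$. We claim that $C(\sigma)$ is
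contractible. Choose a block $\tau$ adjacent to all of $\sigma$. By symmetry, assume
$\lambda(\tau)=\{1,2\}$. The points over $\sigma$ with $y\in\{1,2^-\}$ are adjacent
to one of the two blocks over $\tau$, and those with $y\in\{2^-,2^+\}$ are adjacent
to the other. No simplex contains both a point with $y=1$ and a point with $y=2^+$.
So $C(\sigma)$ is a simplex, or a union of two simplices with a nonempty common face.
This proves the claim.

The assignment $C$ is monotone. Extending over the skeleta one at a time, as in the
carrier lemma \cite[Lemma~10.1]{Bj95}, we obtain a continuous map
$g\colon|X|\to|X_\lambda|$ that sends each simplex $\sigma$ into $C(\sigma)$. It
respects the subcomplexes induced by the sides. Compose the map that spans $X$
with~$g$. The image is connected, so the composite spans a component of $X_\lambda$.
\end{proof}

\begin{lemma}\label{lem:loop}
\begin{enumerate}
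\item[(i)] If a spanned board has a morphism to $Y$, then $Z$ is null-homotopic.
\item[(ii)] If $Z$ is null-homotopic, there are boards
$X_0=\Gamma_{2,2},X_1,\dots,X_k$ with morphisms $\lambda_j\colon X_j\to\Lambda$ and
$g_j\colon (X_j)_{\lambda_j}\to X_{j+1}$ for $j<k$, and a morphism $f\colon X_k\to Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We obtain a map from the solid triangle to $Y$ that sends the $j$-th side into
$Z_j$, and thus each corner to the common endpoint of two arcs. As the arcs are
contractible, its restriction to the boundary is homotopic to a parametrisation
of~$Z$.

(ii) Take a continuous map $\psi\colon[0,1]^2\to Y$ that sends the left side into
$Z_1$, the bottom into $Z_2$, and the other two sides into $Z_3$. Let $f$ send the
point $(i,j)$ of $\Gamma_{n,n}$ to a vertex of $Y$ with the largest barycentric
coordinate in $\psi(i/n,j/n)$. This preserves the sides. The chosen coordinate is at
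least $1/(\dim Y+1)$, so for large $n$ it stays positive on the adjacent squares, by
uniform continuity. The images of the four corners of a square then belong to the
least simplex that contains the $\psi$-image of its centre. Sending the square to
this simplex completes a morphism $f\colon\Gamma_{n,n}\to Y$.

It remains to get from $\Gamma_{2,2}$ to $\Gamma_{n,n}$. In a grid $\Gamma_{m,m'}$,
label column $0$ with $1$, column $1$ with $2$, and all further columns with~$3$.
Label the squares between the first two columns with $\{1,2\}$, and the others with
$\{2,3\}$. The refinement along this morphism duplicates column~$1$. Its points and
sides are those of $\Gamma_{m+1,m'}$, and the neighbours of each block lie in one
unit square. So it has a morphism to $\Gamma_{m+1,m'}$. Rows are added in the same
way.
\end{proof}

\subsection{Encoding boards as models}

Points and blocks will be the views of two players. To represent the sides, we attach
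a rigid frame made of paths of different lengths. The device is in the style of the
encodings of relational structures by graphs in~\cite{FV98}.

Fix $e_L,e_R\in\{0,1\}$. The \emph{framed board} $X^+$ has vertices of three sorts
$a,\ell,r$. It has \emph{$L$-edges} between the sorts $a$ and $\ell$, and
\emph{$R$-edges} between the sorts $a$ and~$r$. The points of $X$ have sort $a$, its
blocks have sort $r$, and its edges are $R$-edges. For $j=1,2,3$ we add
\begin{itemize}
\item an $L$-path $u_j,z_j,u'_j,y_j$, with sorts $\ell,a,\ell,a$, and an $L$-edge from
$u_j$ to each point of $S_j$;
\item an $L$-path of length $2j+e_L$ from $y_j$, the \emph{left tail}, whose last
vertex is a \emph{left end};
\item an $R$-path of length $2(4-j)+e_R$ from $y_j$, the \emph{right tail}, whose last
vertex is a \emph{right end}.
\end{itemize}
The new vertices form the \emph{frame}, which is the same for all boards.

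\begin{lemma}\label{lem:frame}
Let $X$ be spanned and let $X'$ be any board. If $h\colon X^+\to X'^+$ preserves
sorts, $L$-edges, $R$-edges, left ends and right ends, then $h$ fixes the frame
pointwise and restricts to a morphism $X\to X'$.
\end{lemma}

\begin{proof}
Consider the distance of a vertex from the left ends along $L$-edges, and its
distance from the right ends along $R$-edges. Neither increases under $h$. The second
is finite only on the right tails, so both are finite only at $y_1,y_2,y_3$. An
$L$-path between two of these vertices has length at least $8$. Hence the distances of
$y_j$ are $2j+e_L$ and $2(4-j)+e_R$, and its tails are the only walks that realise
them. The three pairs of distances are incomparable. So $h$ fixes each $y_j$ and its
tails.

For $j\ne k$, choose $x\in S_j\cap S_k$. Then
$y_j,u'_j,z_j,u_j,x,u_k,z_k,u'_k,y_k$ is an $L$-path of length $8$. Every $L$-walk of
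this length from $y_j$ to $y_k$ in $X'^+$ has the same form. So $h$ fixes the rest of
the frame and sends $x$ to a point of~$X'$. Since $X$ is connected and no $R$-edge
leaves $X'$, all of $X$ is mapped into $X'$. The sides are preserved because each
$u_j$ is fixed.
\end{proof}

From now on, $\calH$ is a trust structure that is not thin. A \emph{contact} is a pair
$(\{H,H'\},i)$ with $H,H'\in\calH$ distinct and $i\in H\cap H'$. We call it a contact
of $H$ and of~$H'$. One of the following cases applies.
\begin{description}
\item[Case 1.] Two intersecting members of $\calH$ each have at least two contacts.
\item[Case 2.] Case 1 fails, and some member with at least two contacts has at least
three players.
\end{description}
Indeed, suppose that Case 1 fails and that $H$ has at least two contacts. Then every
other member that meets $H$ has just one contact. So different contacts of $H$ involve
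different neighbours and different players. If Case 2 fails too, the component of $H$
has the form (T3). Components in which each set has at most one contact have the form
(T1) or (T2). So $\calH$ would be thin.

In each case we choose players $a,\ell,r$ and turn $X^+$ into a model $\Phi(X)$. The
vertices of sorts $a,\ell,r$ become views of these players. Cells are completed with
additional \emph{padding} views, which do not depend on~$X$.

\smallskip\noindent\emph{Construction in Case 1.}
Take a contact $(\{H_L,H_R\},a)$ and contacts $(\{H_L,M_L\},m_L)$ and
$(\{H_R,M_R\},m_R)$ that both differ from it. If $m_L\ne a$, set $\ell=m_L$ and
$e_L=1$. Otherwise set $e_L=0$ and choose any $\ell\in H_L\setminus\{a\}$, which is
possible because $H_L\not\subseteq H_R$. Choose $r$ and $e_R$ symmetrically. The
players $\ell$ and $r$ may coincide. Left ends are now views of $m_L$, and right ends
are views of~$m_R$.

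Complete every $L$-edge to an $H_L$-cell, using one common set of padding views.
Complete every $R$-edge to an $H_R$-cell, using a second set. Complete each left end to
an $M_L$-cell and each right end to an $M_R$-cell, using new padding views for each of
these six \emph{end cells}.

\smallskip\noindent\emph{Construction in Case 2.}
Take $H$ with at least three players and two contacts $(\{H,M_L\},\ell)$ and
$(\{H,M_R\},r)$. As noted above, $M_L\ne M_R$ and $\ell\ne r$. Choose
$a\in H\setminus\{\ell,r\}$ and set $e_L=e_R=0$, so that all ends have sort~$a$.

Introduce one padding view $*^i$ for each $i\in H$. Use these to complete every
$L$-edge, every $R$-edge and every end to an $H$-cell. In addition, complete every vertex
of sort $\ell$ to an $M_L$-cell, using a second set of padding views, and every vertex of
sort $r$ to an $M_R$-cell, using a third set.

\smallskip
In both cases, a morphism $f\colon X\to X'$ extends to a homomorphism
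$\Phi(f)\colon\Phi(X)\to\Phi(X')$ that fixes the frame and the padding.

\begin{lemma}\label{lem:encode}
\begin{enumerate}
\item[(i)] If $X$ is spanned, then the cells of $\Phi(X)$ form a connected hypergraph, and
every homomorphism $\Phi(X)\to\Phi(X')$ equals $\Phi(f)$ for a morphism $f\colon X\to X'$.
\item[(ii)] Let $\lambda\colon X\to\Lambda$, and write each frame or padding view $x$ of
$\Phi(X_\lambda)$ as $(x,x)$. For every $H\in\calH$, the $H$-cells of $\Phi(X_\lambda)$ are
exactly the tuples $((x^i,y^i))_{i\in H}$, where $x$ and $y$ are $H$-cells of $\Phi(X)$ and
$\Phi(\Lambda')$ with $\Phi(\lambda)(x)=\Phi(\rho)(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The graph $X^+$ is connected, each of its edges lies in a cell, and each cell contains
one of its vertices. So $\Phi(X)$ is connected. Let $h\colon\Phi(X)\to\Phi(X')$ be a
homomorphism. We show that Lemma~\ref{lem:frame} applies to $h$, and that $h$ fixes the
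padding.

In Case 1, call the pair of $a$- and $r$-coordinates of an $H_R$-cell a \emph{link}. Links
are preserved by~$h$. They are the $R$-edges and, if $M_L=H_R$, three extra links from the
cells of the left ends. In that event $m_L\ne a$. So an extra link is disjoint from all
other links, and its $a$-coordinate is a padding view that lies in no $H_L$-cell. On the
other hand, every component of the graph of $R$-edges in $X^+$ contains a vertex of sort $a$
that lies in an $H_L$-cell, namely a point of a side or some $y_j$. Hence $h$ maps $R$-edges
to $R$-edges. Symmetrically, it maps $L$-edges to $L$-edges, since each component of their
graph contains some~$y_j$. Every vertex of $X^+$ lies on an edge, so sorts are preserved.

The image of a left end is a view of $m_L$ that lies on an $L$-edge and in an $M_L$-cell.
This cell is not that of an $L$-edge, since $M_L\ne H_L$. It is not the cell of a right end,
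which has no view on an $L$-edge. Nor is it the cell of an $R$-edge: that would mean
$M_L=H_R$ and so $m_L\ne a$, while only the $a$-coordinate of such a cell can lie on an
$L$-edge. Thus left ends go to left ends, and symmetrically for right ends. So
Lemma~\ref{lem:frame} applies. The cell of an edge is mapped to the cell of its image, so its
padding is fixed. Each left end is fixed and lies in just one $M_L$-cell, which is therefore
fixed too. The same holds on the right.

In Case 2, the vertices of sort $\ell$ are exactly the views of $\ell$ that lie in
$M_L$-cells. So $h$ preserves this sort, and likewise sort $r$. The cells of the $L$-edges are
exactly the $H$-cells that contain a vertex of sort $\ell$, and similarly for $R$-edges. Hence
$h$ preserves both kinds of edges and the sort~$a$. Each $*^i$ occurs in all cells of
$L$-edges or in all cells of $R$-edges, so it is fixed. The cells of the ends are exactly the
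$H$-cells that contain both $*^\ell$ and $*^r$, so ends go to ends. An end is a left or a right
one according to the kind of edge it lies on. So Lemma~\ref{lem:frame} applies. The remaining
padding is common to all $M_L$-cells or to all $M_R$-cells, and is fixed.

(ii) The cells of $\Phi(X)$ are of four types:
\begin{itemize}
\item cells of frame and padding views only, which are the same for all boards;
\item one cell for each edge of $X$;
\item for each $j$, one cell for each point of $S_j$;
\item in Case 2, one cell for each block.
\end{itemize}
The maps $\Phi(\lambda)$ and $\Phi(\rho)$ preserve the type and the index $j$, and fix the cells
of the first type. A pair of cells with the same image therefore amounts to a cell of the first
type, to an edge of $X_\lambda$, to a point on the $j$-th side of $X_\lambda$, or to a block of
$X_\lambda$. For the third type we use that every point of $\Lambda'$ lies on all sides. These
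are precisely the cells of $\Phi(X_\lambda)$.
\end{proof}

\subsection{The refinement game}

Given $(Y,Z)$, we construct a deterministic structure $G_Y$. It has four \emph{public} states
$v_0,v_*,\oplus,\ominus$, which every player recognises. Its \emph{private} states are the
triples $(0,H,y)$, with $y$ an $H$-cell of $\Phi(\Gamma_{2,2})$, and $(1,H,y)$, with $y$ an
$H$-cell of $\Phi(\Lambda')$. At a private state, player $i$ observes the first entry and, if
$i\in H$, the view $y^i$. He does not observe $H$. All moves from private states lead to $v_*$,
and $\oplus$ and $\ominus$ are sinks. So certainty is attained at least every second round.

The \emph{loyal} actions of player $i$ are $\mathsf{wait}$, the actions $\ask(z)$ for his views
$z$ in $\Phi(\Lambda)$, and the actions $\ans(z)$ for his views $z$ in $\Phi(Y)$. He also has one
\emph{disloyal} action for each private state, which names that state.

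At $v_0$ or $v_*$, let $J$ be the set of players who choose a loyal action. If $J$ includes no
member of $\calH$, the play moves to $\ominus$. If $J$ properly includes a member, it moves to
$\oplus$. Otherwise $J$ is a member $H$ of~$\calH$. Since $\calH$ has at least two members,
$H\ne N$. Let $v$ be the state named by the first player outside~$H$.
\begin{itemize}
\item From $v_0$, the play moves to $v$ if $v$ has the form $(0,H,y)$, and to $\oplus$ otherwise.
\item From $v_*$, suppose the players $i\in H$ choose $\ans(z^i)$ for an $H$-cell $z$ of
$\Phi(Y)$. Then the play moves to $\oplus$.
\item From $v_*$, suppose they choose $\ask(z^i)$ for an $H$-cell $z$ of $\Phi(\Lambda)$. Then the
play moves to $v$ if $v=(1,H,y)$ with $\Phi(\rho)(y)=z$, and to $\oplus$ otherwise.
\item From $v_*$, any other choice of loyal actions by $H$ leads to $\ominus$.
\end{itemize}

\begin{lemma}\label{lem:game}
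In $G_Y$, there is a resilient profile for reaching $\oplus$ if and only if $Z$ is null-homotopic.
\end{lemma}

\begin{proof}
Number the visits to $v_*$ from $0$. Suppose that $Z$ is null-homotopic, and take the boards and
morphisms of Lemma~\ref{lem:loop}(ii). Player $i$ stores the view $x^i$ that he observes in the
first round. At visit $j<k$ he plays $\ask(\Phi(\lambda_j)(x^i))$. On observing $y^i$, he replaces
$x^i$ by $\Phi(g_j)(x^i,y^i)$. At visit $k$ he plays $\ans(\Phi(f)(x^i))$. In all other situations
he waits.

If the members of $H$ follow these strategies, then always $J\supseteq H$. So $J=H$ at $v_0$ and
$v_*$, unless the play moves to $\oplus$. By Lemma~\ref{lem:encode}(ii) and induction, the views
that the members of $H$ store at visit $j$ form an $H$-cell of $\Phi(X_j)$. Hence $\ominus$ is
avoided, and $\oplus$ is reached after visit $k$ at the latest.

Conversely, let $s$ be resilient. Consider the histories that follow $s^H$, pass only through
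private states with middle entry $H$, and end at visit~$j$. Let $K_j$ be the model whose $H$-cells,
for each $H\in\calH$, are the tuples of observation sequences that the members of $H$ receive along
these histories.

The players outside $H$ can always act disloyally, and no proper subset of $H$ includes a member of
$\calH$. Since $s$ must avoid $\ominus$, the members of $H$ act loyally at $v_0$. Every state
$(0,H,y)$ can then be reached, so $\Phi(\Gamma_{2,2})\to K_0$. For the same reason, on each $H$-cell
of $K_j$, the profile either answers with an $H$-cell of $\Phi(Y)$ or asks with an $H$-cell of
$\Phi(\Lambda)$.

Assume that $Z$ is not null-homotopic. We show by induction that, for every $j$, there are a spanned
board $X$ and a homomorphism $h\colon\Phi(X)\to K_j$. This holds for $j=0$. Given $X$ and $h$ for
$j$, consider the actions $s^i(h(x^i))$ at the views $x^i$ of $\Phi(X)$. Within a cell, they are all
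answers or all questions. As $\Phi(X)$ is connected, the same holds throughout $\Phi(X)$.

Answers would define a homomorphism $\Phi(X)\to\Phi(Y)$, and hence a morphism $X\to Y$ by
Lemma~\ref{lem:encode}(i). This contradicts Lemma~\ref{lem:loop}(i). So the actions are questions.
They define a homomorphism $\Phi(X)\to\Phi(\Lambda)$, which equals $\Phi(\lambda)$ for some morphism
$\lambda$. Let $x$ be an $H$-cell of $\Phi(X)$. After a history that witnesses $h(x)$, the players
outside $H$ can select any state $(1,H,y)$ with $\Phi(\rho)(y)=\Phi(\lambda)(x)$. Send $(x^i,y^i)$ to
the sequence $h(x^i)$, extended by the observations $(1,y^i)$ and $v_*$. By
Lemma~\ref{lem:encode}(ii), this is a homomorphism $\Phi(X_\lambda)\to K_{j+1}$. Passing to the
spanned component given by Lemma~\ref{lem:refine} completes the induction.

In particular, no $K_j$ is empty. So, for some $H$, there are arbitrarily long histories that follow
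$s^H$ and avoid $\oplus$. By K\"onig's lemma there is such a play, which contradicts resilience.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
It remains to express the reachability of $\oplus$ by an arbitrary condition $W$ that is not closed.
The difference between the closure of $W$ and $W$ is a nonempty $\omega$-regular set, so it contains a
word $w_1w_2^\omega$. Append copies of $w_2$ to $w_1$, and replace $w_2$ by a power, so that both words
have length at least $2$ and a deterministic parity automaton for $W$ reaches the same state on $w_1$
and on $w_1w_2$. Some word of $W$ starts with $w_1$. Hence there is an ultimately periodic $w_3$ with
\[
w_1w_2^k w_3\in W\ \text{ for all }k\ge0,\qquad\text{while}\qquad w_1w_2^\omega\notin W .
\]

Colour $v_0$ with the first letter of $w_1$, and the states $(0,H,y)$ with the second. Insert a chain
of public states that spells the rest of $w_1$ on the way to $v_*$. In the same manner, let the route
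from $v_*$ through the states $(1,H,y)$ back to $v_*$ spell $w_2$. Redirect each move to $\oplus$ into
a lasso of public states that completes the current copy of $w_1$ or $w_2$ and then spells $w_3$. Do
the same for $\ominus$, with $w_2^\omega$ in place of~$w_3$. All new states ignore the actions.

The resulting structure is deterministic, its colouring is observable, and certainty is attained at
least every second round. The new states convey no private information. A play is winning exactly when
the corresponding play of $G_Y$ reaches $\oplus$. So Lemma~\ref{lem:game} shows that $\Res(\calH,W)$ is
r.e.-hard. Membership was proved in Section~\ref{sec:positive}.
\end{proof}

\subsection{Consequences}

The most common fault model allows any $k$ of the $n$ players to fail.

\begin{corollary}
Let $0\le k<n$, and let $W$ be an $\omega$-regular condition that is not a safety condition. On
$n$-player structures with recurring certainty and an observable colouring, the existence of a profile
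that tolerates $k$ faulty players is decidable if and only if $k=0$ or $k=n-1$. For the other values
of $k$, finite memory suffices, but no computable function of the game bounds its size.
\end{corollary}

\begin{proof}
Let $\calH$ consist of all sets of $n-k$ players. For $k=0$ and $k=n-1$, all components have the form
(T1). Otherwise, some set of $n-k+1\ge3$ players includes three pairwise intersecting members of
$\calH$, so $\calH$ is not thin. Now apply Theorem~\ref{thm:main}. Resilience of a given finite-state
profile is decidable, so a computable bound on the memory would yield a decision procedure.
\end{proof}

For $n=3$ and $k=1$, give every player in $G_Y$ the objective of avoiding $\oplus$. As $G_Y$ is
deterministic, the resilient profiles are exactly the pure Nash equilibria in which all three players
lose. Thus the existence of equilibria with prescribed payoffs, shown undecidable for general private
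signals in~\cite{Bou18}, remains undecidable under recurring certainty.

Finally, Theorem~5 of the extended abstract~\cite{BR17} states, with a proof sketch, that synthesis is
solvable for \emph{revelation games}. In these, Nature secretly selects one of finitely many games with
perfectly monitored states. A play is won if it satisfies a given condition or if the selection becomes
common knowledge. Our construction shows that the statement cannot hold in this generality. For each
$H\in\calH$, take the variant of $G_Y$ in which the players have only loyal actions, those outside $H$
are ignored, and Nature names the private state. Replace each private state by signals on a move to
$v_*$, so that states are perfectly monitored. List each of these games twice, so that the selection is
never known. The proof of Lemma~\ref{lem:game} then shows that the players can enforce $\oplus$ exactly
when $Z$ is null-homotopic. This does not settle the deviator detection problem of~\cite{BR17}, which
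has a different objective.

\end{document}
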